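\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\setlist[enumerate]{topsep=3pt,itemsep=2pt,parsep=0pt,leftmargin=2em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbF}{\mathbb F}
\newcommand{\calA}{\mathcal A}
\newcommand{\calH}{\mathcal H}
\newcommand{\calN}{\mathcal N}
\newcommand{\calW}{\mathcal W}
\newcommand{\Real}{\mathsf{Real}}
\newcommand{\Lock}{\mathsf{Lock}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Preview Is Only a Training Set:\\ The Computational Cost of Adversarial Order}
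\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
In the preview model of Livni and Singla, a learner sees a random $p$-fraction of an adversarial sequence of $T$ labeled examples and then predicts the rest in adversarial order. For VC dimension $d$ the optimal regret is $\Theta(d/p+\sqrt{dT})$. This can be polynomially smaller than the $\sqrt{dT/p}$ obtained by running empirical risk minimization (ERM) once on the preview, but the optimal algorithm enumerates exponentially many hypotheses.

\smallskip

We show that efficient reductions to ERM obtain none of this improvement. With an ERM oracle the optimal regret is $\Theta(\sqrt{dT/p})$, up to universal constants, for every $d$ between $\operatorname{polylog}T$ and $pT$ and every number of calls between $1$ and $2^{d/\operatorname{polylog}T}$. If the preview is unlabeled, the same lower bound holds on realizable sequences. A polynomial gap remains without oracles: assuming injective one-way functions, we construct classes with exact polynomial-time ERM on which no polynomial-time learner improves on the one-call rate by more than a $\sqrt{\log T}$ factor. The main tool is a measure of size for random subsets of the cube that lets a hiding argument be iterated logarithmically many times at constant total loss.
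\end{abstract}

{\small\tableofcontents}
\newpage

\section{Introduction}

Statistical learning reduces to optimization. A procedure that minimizes empirical risk over a class also learns that class from i.i.d.\ data, at the optimal agnostic rate. Adversarial online learning admits no such reduction. Hazan and Koren \cite{HK16} showed that competing with $N$ experts can take time about $\sqrt N$ even when an oracle returns the best expert on any data set.

Weakening the adversary often restores the reduction. An ERM oracle gives optimal regret when all instances are known in advance \cite{CS11}, and near-optimal regret when the instances are i.i.d.\ and only the labels are adversarial \cite{BH26}. Against smoothed adversaries with an unknown base measure, it gives near-optimal dependence on the horizon and the smoothness \cite{VBRS26}.

\paragraph{The Preview Model.}
Livni and Singla \cite{LS26} recently proposed a relaxation that leaves the sequence and its order fully adversarial. The learner is shown $pT$ of the $T$ labeled examples, chosen at random, and predicts the others online. The obvious strategy treats this preview as a training set: run ERM on it and never update. For VC dimension $d$ its regret is $O(\sqrt{dT/p})$. Livni and Singla prove that one can do much better by also learning from the online labels. The optimal regret is $\Theta(\min\{T,\,d/p+\sqrt{dT}\})$, so a preview of only $\sqrt{dT}$ examples already gives the statistical rate $\sqrt{dT}$.

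Their algorithm keeps a weight for every labeling of the preview that the class realizes, and they note that an efficient implementation would need extra structure or oracle access. This leaves a basic question about the model. If we can learn a class offline, can we efficiently use a preview as anything more than a training set?

\subsection{Our Results}

For general classes the answer is no. Our first result determines the optimal regret of learners that access the class through an ERM oracle. They may be randomized and improper, may query any points with any real weights, and may compute without limit between calls. Section~\ref{sec:model} gives the definitions.

\begin{theorem}[Sharp oracle bound]\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let $0<p\le 1/2$, $T\ge2$, $Q\ge1$, and
\begin{equation}\label{eq:range}
 C\log^3 T\cdot\log(QT)~\le~ d~\le~ pT .
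\end{equation}
For every learner $\calA$ making at most $Q$ oracle calls, there are a class $\calH$ with $|\calH|\le2^d$, an ERM oracle for it, and a fixed labeled sequence on which
\[
 \E\big[L_\Real(\calA)-L_\Real(h^\star)\big]~\ge~ c\sqrt{dT/p}.
\]
Conversely, one call on the preview gives regret at most $C\sqrt{dT/p}$ for every class of VC dimension at most $d$ and every sequence.
\end{theorem}

Thus $2^{d/\operatorname{polylog}T}$ adaptive calls, together with all the online labels, improve on a single offline call by at most a constant factor. For example, at $p=T^{-1/2}$ and $d=\Theta(\log^4T)$, the optimal regret is $\widetilde\Theta(\sqrt T)$, while the optimal regret with polynomially many calls is $\widetilde\Theta(T^{3/4})$.

The range \eqref{eq:range} is nearly the largest possible. For $d>pT$ every learner has regret $\Omega(T)$ on some class of VC dimension $d$ \cite{LS26}. At the other end, $T^{O(d)}$ calls list all labelings of any $T$ points (cf.\ \cite{AHR25}), which is enough to run the algorithm of \cite{LS26}. So the number of calls needed to beat the baseline is $2^{\widetilde\Theta(d)}$.

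The algorithm of \cite{LS26} never reads the labels in the preview. If these labels are withheld, the lower bound holds even without noise.

\begin{theorem}[Unlabeled preview]\label{thm:unlabeled}
Let $0<p\le1$ and assume \eqref{eq:range}. For every learner with an unlabeled preview and at most $Q$ oracle calls, there are a class with $|\calH|\le2^d$, an ERM oracle for it, and a realizable sequence on which the learner makes at least $c\sqrt{dT/p}$ mistakes in expectation. Conversely, two calls per round give regret at most $C\sqrt{dT/p}$ for every class of VC dimension at most $d$ and every sequence.
\end{theorem}

The case $p=1$ is realizable transductive learning, for which Wu \cite{Wu26} recently proved the first lower bounds against polynomially many calls. He obtains $\Omega_\beta(\sqrt{dT})$ mistakes when $d=T^\beta$, and $\exp(\Omega(\log T/\log\log T))$ mistakes when $d=\Theta(\log^2T)$. Theorem~\ref{thm:unlabeled} extends the sharp bound from polynomial $d$ down to $d=\Theta(\log^4T)$, with a universal constant, and to nearly exponential numbers of calls.

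An oracle lower bound leaves two escapes. The oracle might be solving an intractable problem, so that the bound says nothing about classes we can actually optimize over. Or a learner might do better by reading the code of the ERM algorithm. Our last result closes both, for one polynomial setting of the parameters.

\begin{theorem}[Polynomial-time separation]\label{thm:crypto}
Assume that injective one-way functions exist. Let $k$ be a large power of two, $T=k^{37}$, and $p=k^{-2}$. There is a randomized polynomial-time generator that outputs a labeled sequence of length $T$ and a description $\pi$ of a class $\calH_\pi$ such that:
\begin{enumerate}[label=(\roman*)]
\item $|\calH_\pi|\le2^d$, where $d=O(p^2T\log T)$;
\item given $\pi$, fixed deterministic polynomial-time algorithms evaluate hypotheses and solve weighted ERM over $\calH_\pi$ exactly, on every input;
\item every polynomial-time learner that is given $\pi$ has expected regret at least $\sqrt p\,T/5$, for all large enough $k$.
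\end{enumerate}
\end{theorem}

On these instances the bound of \cite{LS26} is $O(pT\log T)$, and ERM on the preview achieves $O(\sqrt{p\log T}\,T)$. The baseline is therefore optimal in polynomial time up to $\sqrt{\log T}$, and polynomially worse than the statistical optimum.

\subsection{Our Techniques}

The usual way to defeat an ERM oracle is to include, for each $t$, hypotheses that follow the target up to time $t$ and are useless afterwards \cite{HK16,AHR25}. As long as the learner cannot name a future instance, the oracle can always answer with a useless hypothesis. A preview breaks this argument, because it supplies thousands of future instances along with their labels. We need the useless hypotheses to fit every query on these instances as well as the useful ones do.

\paragraph{Hiding behind a net.}
Our starting point is the recursion of Wu \cite{Wu26}. To hide a class, place it on a random subset of the coordinates and fill the other coordinates with random bits. We call this \emph{dilution}. A diluted class rarely beats a much smaller comparison set that meets all halfspaces of non-negligible measure. The oracle therefore answers from the comparison set until the hidden part of the sequence begins.

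We apply this along a binary tree of time intervals. Each level halves both the interval and the density of undetermined coordinates. At depth $K$, an interval contains about $pT\,4^{-K}$ undetermined preview points, and a small class can shatter them once this number is about $d$. The learner then errs on half of the undetermined rounds, whose density is $2^{-K}\approx\sqrt{d/(pT)}$.

\paragraph{A lossless invariant.}
For small $d$ the recursion has logarithmic depth, so a constant loss per level would change the exponent. Wu's hiding lemma measures the hidden class by its cardinality and loses such a constant. We instead track an exponential moment of its support function, which we call \emph{thinness}. Thinness adds under products, barely grows under unions, and is halved by dilution at rate $1/2-O(1/K)$. A net whose log-size matches the thinness up to lower-order terms suffices to hide the class. The total loss over $K$ levels is then a constant.

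\paragraph{Previewed labels.}
The labels are uniformly random, and the target agrees with them on the coordinates that stay undetermined to the last level. Our bound at that level covers every assignment to these coordinates. It therefore does not depend on the labels, and previewing them does not help.

\paragraph{From oracles to algorithms.}
A real ERM algorithm must find the hidden hypothesis whenever it is optimal, without exposing it at other times. We generate the random subset and the filler bits from a codeword of a list-decodable code. A query either is answered well by an explicit comparison set, or correlates with the codeword and reveals it. The decoded message then serves as the decryption key for the hidden hypotheses.

\subsection{Discussion}

For an unbounded learner, the value of a preview saturates at $p\approx\sqrt{d/T}$. For a learner that relies on an ERM oracle there is no saturation: the statistical rate requires a constant fraction of the sequence. Efficient algorithms with better rates must use structure in the class or a stronger primitive than optimization.

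Two gaps remain. We do not determine the regret when $d$ is within a polylogarithmic factor of $\log Q$. Also, Theorem~\ref{thm:crypto} uses one level of dilution and a dimension close to $pT$. We have not optimized the exponent $37$, and we do not know whether a standard assumption gives the separation for $d=T^\beta$ with $\beta$ arbitrarily small.

\subsection{Further Related Work}

Kakade and Kalai \cite{KK05} initiated the study of reductions from transductive online learning to ERM. Our upper bound in Theorem~\ref{thm:unlabeled} is a direct adaptation of random playout \cite{CS11,RSS12}; magnified playouts also appear in smoothed online learning \cite{BDGR22,HHSY22}. Attias, Hanneke and Ramaswami \cite{AHR25} prove oracle lower bounds for online and transductive learning, and we use their device of hiding future instances in a continuum. Voitovych, Shetty, Golowich and Rakhlin \cite{VSGR26} prove an exponential ERM lower bound for learners that receive independent samples of a dependent process, rather than part of the realized sequence.

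From \cite{Wu26} we take dilution, comparison sets that meet all large halfspaces, and the coupling with a restricted oracle. The thinness calculus, the treatment of a labeled preview, and the polynomial-time construction are the new parts. The large-deviation estimate in Lemma~\ref{lem:net} is of the kind used for random polytopes in the cube \cite{DFM92}.

Blum \cite{Blu94} used one-way functions to separate efficient PAC learning from efficient mistake-bound learning, and our chain of keys follows his idea. Codes were combined with cryptography to study computational sample complexity in \cite{DGR99}. Theorem~\ref{thm:crypto} differs in that exact agnostic ERM must remain easy on all inputs while the learner sees examples from the future.

\section{Model and Preliminaries}\label{sec:model}

Labels are $\pm1$. An oblivious adversary fixes $(x_1,y_1),\dots,(x_T,y_T)$. For $I\subseteq[T]$, let $L_I(h)$ be the number of $t\in I$ with $h(x_t)\ne y_t$, and fix a minimizer $h^\star$ of $L_{[T]}$ over $\calH$. The preview $S\subseteq[T]$ is a uniformly random set of size $pT$, assumed to be an integer. The learner receives $(t,x_t,y_t)$ for all $t\in S$. For each $t\in\Real=[T]\setminus S$, in increasing order, it sees $x_t$, predicts, and sees $y_t$. Its regret is $\E[L_\Real(\calA)-L_\Real(h^\star)]$, where $L_\Real(\calA)$ counts its mistakes. Since $h^\star$ does not depend on $S$,
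\begin{equation}\label{eq:comparator}
 \E_S\,L_\Real(h^\star)=(1-p)\min_{h\in\calH}L_{[T]}(h).
\end{equation}
With an \emph{unlabeled} preview, the learner receives only $(t,x_t)$ for $t\in S$, predicts in all $T$ rounds, and is compared with $L_{[T]}(h^\star)$.

\subsection{ERM Oracles}

An oracle call is a finite list of domain points $x'_i$ with real weights $w_i$. The answer is the name of a hypothesis maximizing $\sum_iw_ih(x'_i)$, which is weighted ERM with labels $\operatorname{sign}(w_i)$. The learner may evaluate returned hypotheses at finitely many points of its choice, free of charge, and has no other access to $\calH$. The limit of $Q$ calls applies whatever the answers are. As usual, a learner must work with every correct oracle. Ours lists the class in a fixed order and returns the first maximizer.

\subsection{Nets for Halfspaces}

For $F\subseteq\{\pm1\}^I$ and a real vector $w$, write
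\[
 \sigma_F(w)=\max_{f\in F}\sum_{i\in I}w_if_i,\qquad \Lambda(w)=\sum_i\ln\cosh w_i,
\]
with $\sigma_\emptyset=-\infty$. For a uniform string $c$ we have $\E e^{\ip wc}=e^{\Lambda(w)}$. Hence $e^\alpha$ uniform strings have $\E\sigma(w)\le\Lambda(w)+\alpha$. The next lemma gives a set of almost the same size that attains this value, at some scale, in every direction.

\begin{lemma}[Nets]\label{lem:net}
For $n\ge1$ and $\alpha>0$ there is $\calN\subseteq\{\pm1\}^n$ with $\ln|\calN|\le\alpha+6\sqrt\alpha+2\ln(n+1)+10$ such that every $w\in\bbR^n$ satisfies one of the following:
\begin{enumerate}[label=(\alph*)]
\item $\sigma_\calN(w)=\|w\|_1$;
\item $\sigma_\calN(\lambda w)\ge\Lambda(\lambda w)+\alpha$ for some $\lambda>0$.
\end{enumerate}
If $w$ has at most $\alpha$ nonzero entries, then (a) holds.
\end{lemma}

\begin{proof}
Put $\beta=(\sqrt\alpha+2)^2$ and $\varepsilon=\frac12e^{-\beta-2\sqrt\beta}=\frac12e^{-\alpha-6\sqrt\alpha-8}$. By the Sauer--Shelah lemma, halfspaces cut out at most $2^{(n+1)^2}$ subsets of the cube. So with positive probability, $\lceil(n+1)^2/\varepsilon\rceil$ uniform points meet every halfspace of uniform measure at least $\varepsilon$. Let $\calN$ be such a set.

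Suppose $w$ has $s$ nonzero entries. If $s\ln2\le\beta$, the halfspace $\{c:\ip wc\ge\|w\|_1\}$ has measure $2^{-s}\ge\varepsilon$, which gives (a). Otherwise consider
\[
 \varphi(x)=x\tanh x-\ln\cosh x=\int_0^{|x|}z\sech^2z\,dz~\ge~\tfrac12x^2\sech^2x .
\]
This function increases from $0$ to $\ln2$ in $|x|$, so some $u=\lambda w$ with $\lambda>0$ has $\sum_i\varphi(u_i)=\beta$. Let $Z(c)=\ip uc-\Lambda(u)$, and let $\mu$ be the product measure with density $e^Z$ relative to the uniform measure. Under $\mu$, the variable $Z$ has mean $\beta$ and variance $\sum_iu_i^2\sech^2u_i\le2\beta$. Chebyshev's inequality gives $\mu\{|Z-\beta|\le2\sqrt\beta\}\ge1/2$. Thus the halfspace $\{Z\ge\beta-2\sqrt\beta\}$ has uniform measure at least $\varepsilon$. Since $\beta-2\sqrt\beta\ge\alpha$, we get (b).
\end{proof}

\section{Learning with an ERM Oracle}

Section~\ref{sec:thin} develops the invariant, and Section~\ref{sec:instance} uses it to build the hard instance. We prove the lower bounds of Theorems~\ref{thm:main} and~\ref{thm:unlabeled} in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}.

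\subsection{Thin Sets}\label{sec:thin}

Fix $0<\theta\le1/15$ and let $\rho=1/2-3\theta$. A random, possibly empty, set $F\subseteq\{\pm1\}^I$ is \emph{$a$-thin on $J\subseteq I$} if every $w$ supported on $J$ satisfies
\[
 \E\exp\big(\theta\,\sigma_F(w)\big)~\le~\exp\big(\theta(a+\Lambda(w))\big).
\]

\begin{lemma}[Calculus of thin sets]\label{lem:calc}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every $F$ is $|J|$-thin on $J$.
\item A set of $N$ random strings, each uniform on $J$, is $\ln N$-thin on $J$.
\item The union of two sets that are $a$-thin on $J$ is $(a+1/\theta)$-thin on $J$.
\item If independent sets $F,F'$ on disjoint coordinates are $a$-thin on $J$ and $a'$-thin on $J'$, then $F\times F'$ is $(a+a')$-thin on $J\cup J'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $|x|\le\ln\cosh x+\ln2$. For (ii), Jensen's inequality gives $\E e^{\theta\sigma_F(w)}\le(\E e^{\sigma_F(w)})^\theta\le(Ne^{\Lambda(w)})^\theta$. For (iii), bound the maximum of two exponentials by their sum. For (iv), the expectation factors.
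\end{proof}

The key step is that dilution at rate almost $1/2$ halves thinness.

\begin{lemma}[Dilution]\label{lem:dilute}
Let $A\subseteq J$ contain each element independently with probability $\rho$, and let $b$ be an independent uniform string. Suppose that every string in $F$ equals $b$ on $J\setminus A$, and that $F$ is $a$-thin on $A$ conditionally on $A$ and $b|_{J\setminus A}$. Then $F$ is $(a/2)$-thin on $J$.
\end{lemma}

\begin{proof}
For $w$ supported on $J$ we have $\sigma_F(w)=\sum_{i\in J\setminus A}w_ib_i+\frac12\sigma_F(2w\one_A)$. By Jensen's inequality, the conditional expectation of $\exp(\frac\theta2\sigma_F(2w\one_A))$ is at most $e^{\theta a/2}\prod_{i\in A}\cosh(2w_i)^{\theta/2}$. Averaging over $A$ and $b$,
\[
 \E e^{\theta\sigma_F(w)}~\le~e^{\theta a/2}\prod_{i\in J}\Big[(1-\rho)\cosh(\theta w_i)+\rho\cosh(2w_i)^{\theta/2}\Big].
\]
It remains to prove that, for $x\ge0$,
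\begin{equation}\label{eq:scalar}
 (1-\rho)\cosh(\theta x)+\rho\cosh(2x)^{\theta/2}~\le~\cosh(x)^\theta .
\end{equation}
Put $u=\ln\cosh x$ and $v=\frac12\ln\cosh2x$. From $\cosh^2x\le\cosh2x\le\cosh^4x$ we get $u\le v\le2u$, and also $v\le x\le u+\ln2$. Let $Z$ equal $v-u$ with probability $\rho$, and each of $x-u$ and $-x-u$ with probability $(1-\rho)/2$. Then $Z\le\ln2$, and \eqref{eq:scalar} says that $\E e^{\theta Z}\le1$. We use $e^z\le1+z+z^2$, valid for $z\le1$.

If $x\le2$, then $u\le2$, and $x^2\le4u$ because $\cosh x\ge1+x^2/2\ge e^{x^2/4}$. Hence $\E Z=\rho v-u\le-6\theta u$ and $\E Z^2\le x^2+u^2\le6u$. It follows that $\E e^{\theta Z}\le1-6\theta^2u+6\theta^2u=1$.

If $x>2$, then $-x-u\le-3$, so $Z\le-3$ with probability at least $1/4$. Hence $\E e^{\theta Z}\le\frac34\,2^\theta+\frac14e^{-3\theta}\le1-\theta/5+3\theta^2\le1$.
\end{proof}

\subsection{The Hard Instance}\label{sec:instance}

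\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Idea of the construction.}
Hypotheses of type $t$ follow the target before round $t$. On the future they range over a product of nets, one for each of $O(K)$ intervals. On each interval, the restrictions of all later types lie in the net or in a thin set, which the net outscores. So in round $t$ the oracle has no need to return a type later than $t$.
\end{minipage}}
\end{center}

\paragraph{Parameters.}
Let $K$ be the least integer with $4^K\ge240\,pT/d$, so that $4\le K=O(\log T)$. Set
\[
 a=\Big\lfloor\frac d{10K}\Big\rfloor,\qquad\Delta=\frac aK,\qquad\theta=\frac1{12K},\qquad\delta=\frac1{QT^4}.
\]
Then $\rho=\frac12(1-\frac1{2K})$, so $2^{-K-1}\le\rho^K\le2^{-K}$. Since $2^K<31\sqrt{pT/d}$,
\begin{equation}\label{eq:gain}
 T\rho^K~\ge~\tfrac1{62}\sqrt{dT/p}.
\end{equation}
For $0\le r\le K$, put $a_r=a+(K-r)\Delta\le2a$ and $\alpha_r=a_r+\theta^{-1}\ln(1/\delta)$. By \eqref{eq:range}, we have $a\ge C'K^2\ln(QT)$, where $C'$ can be made as large as we wish by increasing $C$. We may therefore assume that $K2^K\le T$ and that
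\begin{equation}\label{eq:slack}
 1/\theta\le\Delta,\qquad \alpha_r+6\sqrt{\alpha_r}+2\ln(T+1)+10~\le~a_r+\Delta~\le~3a .
\end{equation}

\paragraph{The forest.}
Cut $[T]$ into $K2^K$ intervals whose lengths differ by at most one. In order, these are the leaves of $K$ complete binary trees of depth $K$. A node $v$ has a level $r(v)$, with roots at level $0$, and an interval $I_v$. Let $u(t)$ be the leaf containing $t$, and let $R(t)$ be the set of maximal nodes $v$ with $\min I_v>t$. These nodes partition the rounds after $I_{u(t)}$, and $|R(t)|\le2K-1$.

For each $v$, fix a net $\calN_v\subseteq\{\pm1\}^{I_v}$ from Lemma~\ref{lem:net} with parameter $\alpha_{r(v)}$. By \eqref{eq:slack}, $\ln|\calN_v|\le a_{r(v)}+\Delta\le3a$.

\paragraph{The random choices.}
Independently draw uniform strings $y,b\in\{\pm1\}^T$, a uniform mask $\xi_v\in\{\pm1\}^{I_v}$ for each node, uniform $z_t\in[0,1]$, and depths $D_t\in\{0,\dots,K\}$ with $\bbP\{D_t\ge r\}=\rho^r$. The undetermined coordinates of $v$ are
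\[
 A_v=\{t\in I_v:D_t\ge r(v)\}.
\]
The \emph{target} $g$ has $g_t=y_t$ if $D_t=K$, and $g_t=b_t$ otherwise. Let $C_v$ consist of one string for each $c\in\calN_v$, namely the string equal to $\xi_{v,t}c_t$ for $t\in A_v$ and to $b_t$ for $t\in I_v\setminus A_v$. The sets $C_v$ do not depend on $y$.

\paragraph{The class.}
For $t\in[T]$, let $G_t$ be the set of $h\in\{\pm1\}^T$ such that
\begin{enumerate}[label=(\roman*)]
\item $h$ equals $g$ on the rounds before $t$;
\item $h$ agrees with a string of $C_{u(t)}$ on the remaining rounds of $I_{u(t)}$;
\item $h|_{I_v}\in C_v$ for every $v\in R(t)$.
\end{enumerate}
Let $G_{T+1}=\{g\}$ and $\calH=\bigcup_tG_t$. Then $|\calH|\le(T+1)e^{6Ka}\le2^{10Ka}\le2^d$.

The domain is $[T]\times[0,1]$ and the instances are $x_t=(t,z_t)$. A string $h$ takes the value $h_t$ at $x_t$ and the value $+1$ at all other points. A hypothesis is named by its type $t$ and the net elements it uses. The oracle orders names first by type, and then in any fixed way.

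\paragraph{The hidden sets.}
Call a leaf $u$ \emph{overloaded} if $|A_u\cap S|\ge a$. For the analysis we define sets $F_v\subseteq\{\pm1\}^{I_v}$. For a leaf $u$, let $F_u$ be empty if $u$ is overloaded, and otherwise let it contain all strings equal to $b$ outside $A_u$. For a node $v$ with left child $v_0$ and right child $v_1$, let
\[
 F_v=F_{v_0}\times(C_{v_1}\cup F_{v_1}).
\]
All strings in $F_v\cup C_v$ equal $b$ outside $A_v$.

\begin{lemma}[Later types are dominated]\label{lem:dominate}
Suppose no leaf is overloaded. Let $w\in\bbR^T$ be supported on $[t]\cup S$, and suppose $\sigma_{F_v}(w)\le\sigma_{C_v}(w)$ for all $v\in R(t)$. Then $\sigma_{G_{t'}}(w)\le\sigma_{G_t}(w)$ for all $t'>t$.
\end{lemma}

\begin{proof}
Let $h\in G_{t'}$. We first claim that $h|_{I_v}\in F_v$ whenever $\min I_v\le t'$. For a leaf this holds because both $g$ and the strings of $C_v$ equal $b$ outside $A_v$. For an internal node, the left child also starts by time $t'$. The right child either starts by time $t'$ or belongs to $R(t')$. The claim follows by induction.

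We now match $h$ on each factor of $G_t$. Before round $t$, the string $h$ equals $g$. On the rest of the leaf $u=u(t)$, it equals $b$ outside $A_u$, and $w$ has at most $a\le\alpha_K$ nonzero entries in $A_u\cap[t,T]$. By Lemma~\ref{lem:net}, a string of $C_u$ matches the signs of all these entries. Finally, a node $v\in R(t)$ either starts by time $t'$ or belongs to $R(t')$. So $h|_{I_v}\in F_v\cup C_v$, and its score is at most $\sigma_{C_v}(w)$.
\end{proof}

The \emph{interior} of a node $v$ consists of the variables $(D_s,b_s)$ for $s\in A_v$ and the masks of the proper descendants of $v$. The \emph{exterior} consists of $A_v$ and all other random variables, including $S$, $y$, and the learner's coins. Given $A_v$, the interior and exterior are independent.

\begin{lemma}[Hiding]\label{lem:hide}
Let $v$ be a node, and let $w$ be a function of the exterior of $v$ whose support in $I_v$ lies in $S$. Then $\bbP\{\sigma_{F_v}(w)>\sigma_{C_v}(w)\}\le\delta$.
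\end{lemma}

\begin{proof}
Fix $S$. We show by induction from the leaves that, given its exterior, each node $v$ has $F_v$ being $a_{r(v)}$-thin on $A_v\cap S$. The restriction of $F_v$ to $A_v$ depends only on $S$, $A_v$ and the interior, so it is equivalent to condition on $A_v$ alone. For leaves the claim is Lemma~\ref{lem:calc}(i).

Let $v$ have level $r<K$. Given $A_{v_0}$, the set $F_{v_0}$ is $a_{r+1}$-thin on $A_{v_0}\cap S$. Given $A_{v_1}$, the mask makes each string of $C_{v_1}$ uniform on $A_{v_1}$. By Lemma~\ref{lem:calc}(ii),(iii) and \eqref{eq:slack}, the set $C_{v_1}\cup F_{v_1}$ is $(a_{r+1}+2\Delta)$-thin on $A_{v_1}\cap S$. Both statements remain true given the values of $b$ outside $A_{v_0}$ and $A_{v_1}$.

Given $A_v$, each of its elements belongs to $A_{v_0}\cup A_{v_1}$ independently with probability $\rho$, and the two factors of $F_v$ are independent. Lemmas~\ref{lem:dilute} and~\ref{lem:calc}(iv) show that $F_v$ is thin on $A_v\cap S$ with parameter
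\[
 \tfrac12a_{r+1}+\tfrac12(a_{r+1}+2\Delta)=a_r .
\]

Now condition on the exterior of the node in the statement, and let $r$ be its level. All strings in $F_v\cup C_v$ agree outside $A_v$, so we may replace $w$ by $w\one_{A_v}$. Apply Lemma~\ref{lem:net} to the coordinatewise product of $w$ and $\xi_v$. In case (a), no string scores above $\sigma_{C_v}(w)$. In case (b), Markov's inequality gives
\[
 \bbP\{\sigma_{F_v}(w)>\sigma_{C_v}(w)\}\le\bbP\{\sigma_{F_v}(\lambda w)>\Lambda(\lambda w)+\alpha_r\}\le e^{\theta(a_r-\alpha_r)}=\delta.\qedhere
\]
\end{proof}

\subsection{Proof of the Lower Bounds in Theorems~\ref{thm:main} and~\ref{thm:unlabeled}}\label{sec:lower}

The label sequence is $y$ for Theorem~\ref{thm:main} and $g$ for Theorem~\ref{thm:unlabeled}. In both cases the class and the sequence are drawn independently of $S$. By averaging, it suffices to bound the expected regret over this draw.

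We may assume that all calls and evaluations take place in some round $t$, after $x_t$ is shown and before the prediction. At that time the learner has seen $x_s$ for $s\in[t]\cup S$. Define a \emph{reference run} with the same coins and the same data, but with two changes. In round $t$, the oracle optimizes only over $G_1\cup\dots\cup G_t$. Also, every point not yet shown to the learner is treated as having value $+1$ under all hypotheses. Up to an additive constant, a call in this run is a vector $w\in\bbR^T$ supported on $[t]\cup S$.

\paragraph{The two runs agree.}
We exclude three events.

First, the reference run might submit an instance $x_s$ before it is shown. Until then the run is independent of $z_s$, so this has probability zero.

Second, some leaf might be overloaded. A leaf has at most $2T/(K2^K)$ rounds, so the mean of $|A_u\cap S|$ is at most $2pT/(K4^K)\le d/(120K)\le a/6$. Any $a$ given rounds all lie in $A_u\cap S$ with probability at most $(p\rho^K)^a$. A union bound over these sets shows that $u$ is overloaded with probability at most $(e/6)^a\le T^{-3}$. The second event thus has probability at most $T^{-2}$.

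Third, a call $w$ in round $t$ of the reference run might have $\sigma_{F_v}(w)>\sigma_{C_v}(w)$ for some $v\in R(t)$. Fix $t$ and $v$. The sets $G_1,\dots,G_t$ involve $g$ only before round $t$, and involve $C_{v'}$ only for nodes $v'$ that are not proper descendants of $v$. Such a node is either disjoint from $v$ or satisfies $A_v\subseteq A_{v'}$. Hence these sets, and with them the reference run through round $t$, are functions of the exterior of $v$. By Lemma~\ref{lem:hide} and a union bound over rounds, calls and nodes, the third event has probability at most $2KTQ\delta\le T^{-2}$.

Outside these events, Lemma~\ref{lem:dominate} shows that every call in round $t$ has its first maximizer in $G_1\cup\dots\cup G_t$. By induction over the calls, the two runs coincide. Their expected numbers of mistakes therefore differ by at most $2/T$.

\paragraph{Labeled preview.}
The reference prediction in round $t\in\Real$ depends on $y$ only through the coordinates in $[t-1]\cup S$. It is therefore wrong with probability $1/2$. On the other hand, $\E L_{[T]}(g)=T(1-\rho^K)/2$. By \eqref{eq:comparator}, the regret is at least
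\[
 \frac{(1-p)T}2-\frac2T-\frac{(1-p)T(1-\rho^K)}2~\ge~\frac{T\rho^K}4-\frac2T .
\]
By \eqref{eq:gain}, this is $\Omega(\sqrt{dT/p})$.

\paragraph{Unlabeled preview.}
The sequence is realizable because $g\in\calH$. The reference prediction in round $t$ and the depth $D_t$ are jointly independent of $y_t$. When $D_t=K$ the label is $y_t$. So the expected number of mistakes is at least $T\rho^K/2-2/T=\Omega(\sqrt{dT/p})$.\qed

\begin{remark}[Finite domains and ties]
If the learner submits at most $M$ points in total, we can draw $z_t$ from a set of size $MT^2$ instead of $[0,1]$. The first event then has probability at most $T^{-2}$. When $p=1$ the domain can be $[T]$, and the proof also covers the lexicographic oracle of \cite{Wu26}. That rule amounts to a class-independent perturbation of $w$ that makes all scores distinct, and we apply the argument to the perturbed vector.
\end{remark}

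\subsection{Upper Bounds in Theorems~\ref{thm:main} and~\ref{thm:unlabeled}}\label{sec:upper}

Both arguments are standard. They use the fact that a class of VC dimension $d$ satisfies $\E\sup_h\sum_{i\le n}\epsilon_ih(x_i)=O(\sqrt{dn})$ for independent uniform signs $\epsilon_i$ \cite[Chapter 13]{BLM13}.

\paragraph{Labeled preview.}
Let $\gamma=\sup_h|L_S(h)/(pT)-L_{[T]}(h)/T|$. Symmetrization and Hoeffding's comparison of sampling with and without replacement \cite{Hoe63} give $\E\gamma=O(\sqrt{d/(pT)})$. If $\hat h$ minimizes $L_S$, then $L_{[T]}(\hat h)-L_{[T]}(h^\star)\le2T\gamma$ and $L_S(h^\star)-L_S(\hat h)\le2pT\gamma$. Adding these, the regret of $\hat h$ is at most $4T\,\E\gamma=O(\sqrt{dT/p})$.

\paragraph{Unlabeled preview.}
Let $q=p/2$, and let $B\subseteq[T]$ contain each round independently with probability $q$. The learner can draw $|B|$ and then subsample $B$ from $S$, unless $|B|>pT$. This exception costs at most $Te^{-pT/6}=O(\sqrt{T/p})$, so we analyze a learner that always has $B$. Define
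\[
 \Phi_t(z)=\max_{h\in\calH}\Big[\sum_{s<t}y_sh(x_s)+zh(x_t)+\frac1q\sum_{s\in B,\,s>t}\epsilon_sh(x_s)\Big].
\]
Using two calls, predict with mean $r_t=(\Phi_t(1)-\Phi_t(-1))/2\in[-1,1]$. By convexity,
\[
 \Phi_t(y_t)-y_tr_t=\frac{\Phi_t(1)+\Phi_t(-1)}2\le(1-q)\Phi_t(0)+q\,\frac{\Phi_t(1/q)+\Phi_t(-1/q)}2 .
\]
Put $V_t=\E\Phi_t(y_t)$ and $V_0=q^{-1}\E\max_h\sum_{s\in B}\epsilon_sh(x_s)$. The right side above has expectation $V_{t-1}$. Summing over $t$, the regret is $\frac12(V_T-\sum_t\E y_tr_t)\le V_0/2=O(\sqrt{dT/p})$.\qed

\section{Learning in Polynomial Time}

We now prove Theorem~\ref{thm:crypto}. The instance has $k$ segments and one level of dilution. We must replace the nets by a set over which we can optimize, and arrange that any query on which a hidden hypothesis wins also reveals that hypothesis. The parameters are
\[
 q=k^{18},\quad n=q^2=T/k,\quad N=2pn,\quad a=N/k^2=2n/k^4,\quad\nu=p^2T=n/k^3 .
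\]
A quantity is negligible if it is $k^{-\omega(1)}$. Hardness may be taken against uniform or non-uniform algorithms, provided the learner is of the same kind.

\subsection{Tools from Cryptography and Coding}

\paragraph{Tool 1: Locks.}
Let $\lambda=k\log_2q$. We use a randomized encoding $\Lock(\kappa,\mu)$ of a polynomial-length message $\mu$ under a key $\kappa\in\{0,1\}^\lambda$ (cf.\ \cite{CD08}). Opening it with $\kappa$ returns $\mu$, and opening it with any other key fails. For uniform $\kappa$, locks of two messages of equal length are computationally indistinguishable.

Injective one-way functions give such locks. Split $\kappa$ into $\lfloor\sqrt\lambda\rfloor$ blocks of nearly equal length and publish the image of each block, which lets anyone check a key. Take one Goldreich--Levin bit \cite{GL89} from each block. Use these bits as the seed of a pseudorandom generator \cite{HILL99}, and mask $\mu$ with its output.

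\paragraph{Tool 2: Secret sharing.}
We use Shamir's scheme \cite{Sha79} over $\bbF_{2^\lambda}$. With threshold $j$, any $j+1$ shares determine the secret in polynomial time. Any $j$ shares are independent and uniform, whatever the secret is.

\paragraph{Tool 3: List decoding.}
For a polynomial $f$ over $\bbF_q$ of degree less than $k$, let
\[
 \chi^f(\alpha,\beta)=(-1)^{\Tr(f(\alpha)\beta)},\qquad(\alpha,\beta)\in\bbF_q^2,
\]
where $\Tr$ is the trace to $\bbF_2$. This is the Reed--Solomon code concatenated with the Hadamard code, and the following way of decoding it is standard.

\begin{lemma}[Decoding]\label{lem:decode}
Let $\eta=1/(3k^4)$. Given a rational vector $v\in[-1,1]^{\bbF_q^2}$, we can compute in deterministic polynomial time a list containing every $f$ with $|\ip v{\chi^f}|\ge\eta n$.
\end{lemma}

\begin{proof}
Let $\hat v(\alpha,c)=\E_\beta\,v(\alpha,\beta)(-1)^{\Tr(c\beta)}$. By Parseval's identity, the set of pairs with $|\hat v(\alpha,c)|\ge\eta/2$ has size $P\le4q/\eta^2$. The graph of any $f$ as in the statement contains at least $\eta q/2$ of these pairs. The Guruswami--Sudan algorithm \cite{GS99} lists, in deterministic time polynomial in $P$ and $q$, all polynomials of degree less than $k$ through more than $\sqrt{kP}$ of $P$ given points. It applies because $q>16k/\eta^4$ for large $k$.
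\end{proof}

\subsection{Proof of Theorem~\ref{thm:crypto}}

\paragraph{Stage 1: the class.}
Cut $[T]$ into segments $I_1,\dots,I_k$ of length $n$, and identify each with $\bbF_q^2$. Fix an $\bbF_2$-subspace $\Gamma\subseteq\bbF_q$ of size $2k$ that contains $1$. Draw uniform labels $y\in\{\pm1\}^T$ and independent uniform polynomials $f_1,\dots,f_k$ of degree less than $k$. Each $f_j$ is a uniform $\lambda$-bit key. On $I_j$, define
\[
 b=\chi^{f_j},\qquad A_j=\{t\in I_j:\chi^{\gamma f_j}(t)=1\text{ for all }\gamma\in\Gamma\}.
\]
Then $\one_{A_j}=\frac1{2k}\sum_{\gamma\in\Gamma}\chi^{\gamma f_j}$. We always have $|A_j|\ge n/(2k)$, and $|A_j|\le n/(2k)+kq$ unless $f_j=0$. The target $g$ equals $y$ on $\bigcup_jA_j$ and equals $b$ elsewhere.

Let $\calW$ be the set of strings on a segment obtained by cutting it into at most $3a$ intervals of consecutive rounds and using, on each interval, an additive character of $\bbF_q^2$ or its negative. Then $\log|\calW|=O(a\log T)$, and dynamic programming maximizes any linear function over $\calW$ in polynomial time.

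Let $G_0=\calW^k$. For $t\in I_j$, let $G_t$ consist of the strings that
\begin{enumerate}[label=(\roman*)]
\item equal $g$ before round $t$;
\item differ from $b$ on $I_j\cap[t,T]$ in at most $\nu$ places, all in $A_j$;
\item belong to $\calW$ on every later segment.
\end{enumerate}
The class is $\calH_\pi=\bigcup_{t=0}^TG_t$, and $g\in G_T$. Since $ka=2\nu$, we have $\log|\calH_\pi|=O(\nu\log T)$. This proves part (i) of the theorem.

\begin{lemma}[Dominate or decode]\label{lem:dod}
Given a rational vector $w$ on $I_j$ with at most $N$ nonzero entries, we can compute a list in deterministic polynomial time such that one of the following holds. Either the list contains $f_j$, or $\ip wh\le\sigma_\calW(w)$ for every string $h$ equal to $b$ outside $A_j$.
\end{lemma}

\begin{proof}
If $w$ has at most $a$ nonzero entries, a string in $\calW$ matches all their signs. Otherwise let $U$ index its $a$ entries of largest magnitude, and scale $w$ so that the smallest of these magnitudes is $1$. Let $v$ be $w$ clipped to $[-1,1]$, and let $E=\|w\|_1-\|v\|_1$.

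Cut $I_j$ into $a$ intervals, each with at most $N/a=k^2$ nonzero entries. On each interval, Parseval's identity gives a signed character whose inner product with the part of $v$ outside $U$ is at least the $\ell_2$ norm of that part. This norm is at least $1/k$ times the $\ell_1$ norm. Now make each point of $U$ its own interval and match its sign. The result has at most $3a$ intervals, so
\[
 \sigma_\calW(w)~\ge~E+a+\frac{\|v\|_1-a}k~\ge~E+\frac a2+\frac{\|v\|_1}k .
\]
Apply Lemma~\ref{lem:decode} to $v$ and to $|v|$. List $f/\gamma$ for every polynomial $f$ returned and every nonzero $\gamma\in\Gamma$. If $f_j$ is not listed, then $\ip vb\le\eta n$, and $\ip{|v|}{\chi^{\gamma f_j}}\le\eta n$ for all nonzero $\gamma\in\Gamma$. The formula for $\one_{A_j}$ gives
\[
 \ip wh~\le~E+\ip vb+2\ip{|v|}{\one_{A_j}}~\le~E+\frac{\|v\|_1}k+3\eta n .
\]
Since $3\eta n=a/2$, the lemma follows.
\end{proof}

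\paragraph{Stage 2: the public description.}
For each $j$, share $f_j$ among the rounds of $I_j$ with threshold $N$. For each $t\in I_j$, independently share $y_t$ among the rounds of $A_j\cap[t,T]$ with threshold $\nu$. Give each other round of $I_j\cap[t,T]$ an independent uniform field element as a dummy share of $y_t$. Let $\mu_s$ be the list of all real and dummy shares given to round $s$, with no indication of which are real.

Draw independent uniform keys $z_1,\dots,z_T$. The instances are $x_s=(s,z_s)$, and $\pi$ consists of the locks
\[
 \Lock(z_s,\mu_s)\quad(s\in[T]),\qquad
 \Lock\big(f_j,\ (f_i,\,y|_{I_i})_{i<j}\big)\quad(j\in[k]).
\]
The domain is $[T]\times\{0,1\}^\lambda$. A hypothesis is represented by its string $h\in\{\pm1\}^T$. Its value at $(s,z)$ is $h_s$ if $z$ opens the lock of round $s$, and $+1$ otherwise. Evaluation thus takes polynomial time.

\paragraph{Stage 3: exact ERM.}
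Given points with rational weights, discard those that do not open their locks, since all hypotheses agree on them. We are left with a set $W\subseteq[T]$, a weight vector $w$ supported on $W$, and the lists $\mu_s$ for $s\in W$. For each segment $I_i$, if $|W\cap I_i|>N$, reconstruct $f_i$ from its shares. Otherwise try every candidate from Lemma~\ref{lem:dod} on the lock of segment $i$.

Let $j$ be the last segment whose key is found, with $j=0$ if there is none. On any segment $I_i$, every hypothesis either lies in $\calW$ or equals $b$ outside $A_i$. So for $i>j$, Lemma~\ref{lem:dod} shows that no hypothesis scores more than $\calW$ on $I_i$. If $j=0$, we return a maximizer over $G_0$.

If $j\ge1$, open the lock of segment $j$. We now know $b$ and $A_i$ on all segments up to $j$, and $y$ on the earlier ones. Let $\tau$ be the first round of $I_j$ with $|W\cap A_j\cap[\tau,T]|\le\nu$. For each $t<\tau$ in $I_j$ we hold more than $\nu$ real shares of $y_t$, and we know which shares they are. Hence we know $g$ before round $\tau$. We maximize over each of $G_0,\dots,G_\tau$ by sorting and dynamic programming, and return the best string found.

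No $h\in G_t$ with $t>\tau$ does better. It equals $g$ before $\tau$. On $W\cap I_j\cap[\tau,T]$ it differs from $b$ in at most $\nu$ places, all in $A_j$. On later segments it scores no more than $\calW$. Its score is therefore at most $\sigma_{G_\tau}(w)$. The algorithm is correct for every outcome of the generator, which proves part (ii).

\paragraph{Stage 4: hardness of prediction.}
Fix $t\in I_j$ and condition on $t\notin S$. Let $W=[t]\cup S$. When predicting $y_t$, the learner knows $\pi$, $S$, the instances indexed by $W$, and the labels indexed by $W\setminus\{t\}$. We modify this view in three steps.

First, replace $\mu_s$ by zeros in the lock of every round $s\notin W$. The key $z_s$ is uniform and occurs nowhere else in the view, so each replacement is computationally undetectable.

Second, in the remaining lists, replace all shares of $f_i$ for $i>j$, and all real or dummy shares of $y_{t'}$ for $t'\ge t$, by independent uniform elements. To justify this, note that the mean of $|S\cap I_i|$ is at most about $N/2$. If $f_i\ne0$, the mean of $|S\cap A_i|$ is at most $0.6\nu$. By hypergeometric tail bounds \cite{Hoe63}, except with negligible probability we have $|S\cap I_i|\le N$ and $|S\cap A_i|<\nu$ for all $i$. On this event the view contains at most $N$ shares of each $f_i$ with $i>j$. It also contains at most $\nu$ real shares of each $y_{t'}$ with $t'\ge t$, since these belong to rounds in $S\cup\{t\}$. So the replaced elements were already independent and uniform, and this step changes the distribution negligibly.

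Third, for $i=k,k-1,\dots,j+1$, replace the message in the lock of segment $i$ by zeros. When we reach $i$, the key $f_i$ occurs nowhere else in the view: its shares and the messages containing it are gone, and the known lists no longer depend on $A_i$. Each replacement is again undetectable.

The final view is independent of $y_t$. All intermediate views can be sampled in polynomial time, and there are polynomially many of them. Averaging over $t$, a polynomial-time learner makes at least $(1-p)T/2-o(1)$ mistakes in expectation. Meanwhile $\E L_{[T]}(g)\le\frac T2(1-\frac1{2k})$. By \eqref{eq:comparator}, the regret is at least
\[
 \frac{(1-p)T}{4k}-o(1)~\ge~\frac T{5k}~=~\frac{\sqrt p\,T}5 .
\]
This proves part (iii) and completes the proof of Theorem~\ref{thm:crypto}.\qed

\end{document}
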